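\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\newcommand{\dsort}{\mathrm{d}_{\mathrm{TV}}^{\downarrow}}

\begin{document}

\title{A Short Proof that Spectrum Estimation\\ Needs Nearly $d^2$ Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fanizza, O'Donnell, and Wadhwa proved that, for every $\gamma>0$, estimating
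the spectrum of a $d$-dimensional quantum state to a small constant error takes
$\Omega(d^{2-\gamma})$ copies, as do entropy estimation and rank testing. We
give an elementary proof of all three results. The hard instance is a pair of
explicit, deterministic spectra, joined by a path along which the first $k-1$
moments are constant. A determinant identity shows that the derivative of a
test's acceptance probability along this path can be computed from any one of
many directed $k$-cycles of off-diagonal matrix entries. Different cycles give
orthogonal operators, and one application of Cauchy--Schwarz finishes the proof.
No representation theory, random-matrix estimate, or concentration inequality is
used. The resulting bound is explicit: for all $d\ge k\ge2$, spectrum estimation
to any error below $1/(2k)$ takes at least $d^{2-2/k}/72$ copies.
\end{abstract}

\section{Introduction}

The eigenvalues of a quantum state determine its entropy, its rank, and every
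other property that does not depend on a choice of basis. They can be learned to
constant error by full tomography, which takes $\Theta(d^2)$ copies in dimension
$d$~\cite{OW16,HHJWY17}, and specialized algorithms save polylogarithmic
factors~\cite{PSTW26,BST26}. For many years the best lower bound was
$\Omega(d)$~\cite{CHW07,OW21}. Fanizza, O'Donnell, and Wadhwa~\cite{FOW26} raised
it to $\Omega(d^{2-\gamma})$ for every $\gamma>0$, and Lee and Jo~\cite{LJ26} and
Wang~\cite{Wan26} independently obtained $d^2/\mathrm{polylog}(d)$.

Each of these proofs designs two priors on states whose $n$-copy averages can be
compared. The spectra are then random, so a second argument must show that they
are usually far apart. Yet there is a much plainer candidate for a hard instance:
two fixed spectra whose first $k-1$ moments agree. Pelecanos, Tan, Tang, and
Wright~\cite{PTTW25} studied such pairs numerically and predicted that about
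$d^{2-2/k}$ copies are needed to tell them apart. This suggests a question:

\begin{center}
\emph{Is there a direct proof of the lower bound from two fixed spectra?}
\end{center}

We give such a proof. Its indistinguishability argument is about a page of linear
algebra. To state the result, write $\dsort(p,q)$ for half the $\ell_1$ distance
between the sorted versions of two real vectors $p$ and $q$, and $\spec(\rho)$
for the list of eigenvalues of $\rho$.

\begin{definition}
An algorithm \emph{estimates the spectrum to precision $\eps$} with $n$ copies
if, for every state $\rho$ on $\C^d$, it measures $\rho^{\otimes n}$ and returns
a vector $\widehat\alpha$ that satisfies
$\dsort(\widehat\alpha,\spec(\rho))\le\eps$ with probability at least $2/3$.
\end{definition}

\begin{theorem}\label{thm:spec}
Let $d\ge k\ge 2$ be integers and let $\eps<1/(2k)$. Estimating the spectrum of a
$d$-dimensional state to precision $\eps$ takes at least $d^{2-2/k}/72$ copies.
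\end{theorem}

The main theorem of~\cite{FOW26} says that for each even $\ell\ge2$, some
dimension-independent precision takes $\Omega(d^{2-2/(\ell/2+2)})$ copies. This
is the case $k=\ell/2+2$ of Theorem~\ref{thm:spec}, with precision $1/(\ell+5)$.
We may also let $k$ grow: $k=\lceil\ln d\rceil$ shows that $\Omega(d^2)$ copies
are needed at a precision of order $1/\log d$.

The same two spectra give the other two theorems of~\cite{FOW26}. The required
success probability is again $2/3$, and $S(\rho)=-\Tr(\rho\ln\rho)$.

\begin{theorem}\label{thm:entropy}
For each integer $k\ge2$ there is an $\eps_k>0$ such that, for all $d\ge k$,
estimating $S(\rho)$ to additive error $\eps_k$ in dimension $d$ takes at least
$d^{2-2/k}/72$ copies.
\end{theorem}

\begin{theorem}\label{thm:rank}
Let $\gamma>0$ and $0<\beta<1$. There is an $\eps>0$, depending only on $\gamma$
and $\beta$, for which $\Omega(d^{2-\gamma})$ copies are needed to distinguish
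states of rank at most $\beta d$ from states at trace distance at least $\eps$
from all of them.
\end{theorem}

In these statements, as in~\cite{FOW26}, the precision shrinks as the exponent
approaches $2$. For the two estimation problems, taking tensor powers removes
this dependence.

\begin{corollary}\label{cor:fixed}
For every $\gamma>0$, spectrum estimation to any fixed precision $\eps<1/2$, and
entropy estimation to any fixed additive error, take $\Omega(d^{2-\gamma})$
copies.
\end{corollary}

\subsection{Technical Overview}

\paragraph{A path of spectra.}
Take $k$ eigenvalues $\lambda_1,\dots,\lambda_k$ of order $1/d$, each with
multiplicity $d/k$. Move them so that only the constant term of
$Q(z)=\prod_j(z+\lambda_j)$ changes. By Newton's identities, this keeps the first
$k-1$ moments fixed. If $Q$ is a rescaled Chebyshev polynomial plus a constant,
the roots stay real while the spectrum moves a distance $1/k$. We want to show
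that the acceptance probability $f$ of a unitarily invariant test changes slowly
along this path.

\paragraph{Differentiating off the diagonal.}
There is a second way to change the constant term of $Q$, which is to place
weights on a directed cycle of off-diagonal entries. For $k=3$,
\[
\det\begin{pmatrix} z+\lambda_1&s_1&0\\ 0&z+\lambda_2&s_2\\ s_3&0&z+\lambda_3
\end{pmatrix}=Q(z)+s_1s_2s_3 .
\]
The perturbed matrix is not a state, but $f$ is a polynomial in the matrix
entries and depends only on the characteristic polynomial. So the derivative of
$f$ along the path equals the mixed derivative
$\partial_{s_1}\cdots\partial_{s_k}f$, up to a scale factor of order $d^{1-k}$.

For a single cycle, Cauchy--Schwarz bounds this mixed derivative by about
$(nd)^{k/2}$. However, there are about $d^k$ cycles that visit each eigenspace
once. They all give the same derivative, and they involve disjoint sets of
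entries of the $n$-copy matrix. Averaging over them improves the bound to about
$n^{k/2}$. Hence $f$ changes by about $d\,(n/d^2)^{k/2}$ at most, which is small
when $n\ll d^{2-2/k}$.

\subsection{Related Work}

\paragraph{Earlier proofs of the lower bound:}
The proof in~\cite{FOW26} uses tilted products of Haar-random projections. It
bounds a divergence through the combinatorics of Jucys--Murphy elements, and
proves separation by concentration on the unitary group and, for rank, by free
probability. Lee and Jo~\cite{LJ26} feed moment-matched vectors into size-biased
Wishart ensembles, and use Schur measures, the Cauchy identity, and Gaussian
concentration. Wang~\cite{Wan26} encodes moment-matched scalar distributions
along Haar-random directions, compares the resulting mixtures as operators, and
shows that the target functional falls in separated intervals with high
probability. Our argument has no prior to design, no $n$-copy average to compute
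or estimate, and no typicality statement to prove.

At fixed precision, the bounds of~\cite{LJ26,Wan26} are stronger than those
of~\cite{FOW26} and of this paper. Wang's bound is optimal, by the algorithm of
Bakshi, Singh, and Tan~\cite{BST26}.

\paragraph{Origins of the ingredients:}
Moment matching is standard in classical distribution testing; see,
e.g.,~\cite{WY16}. The use of fixed moment-matched spectra here, and the exponent
$2-2/k$, were proposed in~\cite{PTTW25}. Chebyshev polynomials are a familiar
source of such pairs~\cite{KV17}, and their level sets are used to match power
sums in~\cite{Thoma}. The reduction to invariant tests is
standard~\cite{CHW07,MdW16}. Applying Cauchy--Schwarz to higher derivatives goes
back to Bhattacharyya~\cite{Bha46}, and our weighted norm is that of the right
logarithmic derivative~\cite{YL73}. Orthogonal decompositions and matrix
derivatives also drive the variance bounds for the algorithm of~\cite{BST26}. Our
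entropy gap is a case of the monotonicity of entropy in the elementary symmetric
polynomials, due to Mitchison and Jozsa~\cite{MJ04}, and we prove it by a variant
of Fannes's integral argument~\cite{Fan13}. The step that we believe is new is to
express the derivative along the path through off-diagonal cycles and then
average over the cycles.

\subsection{Outlook}

Our $k$ eigenvalues have equal multiplicities, and the two spectra are at
distance only $1/k$. It would be interesting to know whether an equally simple
path with unequal multiplicities gives the optimal bound $\Omega(d^2/\log^4d)$
of~\cite{Wan26} at fixed precision.

\subsection{Organization}

Section~\ref{sec:prelim} proves two standard facts about invariant tests.
Section~\ref{sec:construction} defines the path and reduces the theorems to one
indistinguishability bound and three separations. The bound is proved in
Section~\ref{sec:indist} and the separations in
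Sections~\ref{sec:spectral}--\ref{sec:rank}. Section~\ref{sec:amplify} proves
Corollary~\ref{cor:fixed}. Theorem~\ref{thm:spec} uses nothing after
Section~\ref{sec:spectral}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius
norm. The Cauchy--Schwarz inequality gives $\|YZ\|_1\le\|Y\|_2\|Z\|_2$. The trace
distance of two states is $\frac12\|\rho-\rho'\|_1$.

An \emph{$n$-copy test} on $\C^D$ is an operator $0\preceq M\preceq I$ on
$(\C^D)^{\otimes n}$. Its \emph{acceptance polynomial} is
\[
f(X)=\Tr(MX^{\otimes n}),\qquad X\in\C^{D\times D}.
\]
Any algorithm that measures $\rho^{\otimes n}$ and then accepts or rejects has
acceptance probability $f(\rho)$ for some test. The test is \emph{invariant} if
$f(UXU^\dagger)=f(X)$ for all $X$ and all unitaries $U$. It \emph{distinguishes
$\rho$ from $\rho'$ up to rotation} if $f(U\rho U^\dagger)\ge2/3$ and
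$f(U\rho'U^\dagger)\le1/3$ for all unitaries $U$.

\begin{fact}\label{fact:twirl}
If an $n$-copy test distinguishes $\rho$ from $\rho'$ up to rotation, then so
does an invariant $n$-copy test.
\end{fact}

\begin{proof}
Apply the same Haar-random unitary to every copy before running the test.
\end{proof}

Let $\chi_X(z)=\det(zI+X)$. We identify a monic polynomial of degree $D$ with its
$D$ lower coefficients.

\begin{fact}\label{fact:charpoly}
For every invariant test there is a polynomial $F$ such that $f(X)=F(\chi_X)$ for
all $X\in\C^{D\times D}$, Hermitian or not.
\end{fact}

\begin{proof}
Permutation matrices are unitary, so on diagonal matrices $f$ is a symmetric
polynomial in the diagonal entries. It is therefore a polynomial $F$ in their
elementary symmetric polynomials, which are the coefficients of $\chi_X$. By
invariance, $f(X)=F(\chi_X)$ for all Hermitian $X$. A general $X$ equals $Y+iZ$
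with $Y,Z$ Hermitian. The polynomial $s\mapsto f(Y+sZ)-F(\chi_{Y+sZ})$ vanishes
for all real $s$, and hence at $s=i$.
\end{proof}

\section{Construction and Proofs of Main Results}\label{sec:construction}

Fix integers $k\ge2$ and $m\ge1$, and put $D=km$. Let $T_k$ be the Chebyshev
polynomial defined by $T_k(\cos\theta)=\cos k\theta$. It has leading term
$2^{k-1}w^k$ and no $w^{k-1}$ term. With $c_j=\cos(j\pi/k)$, it maps each of the
$k$ intervals $[c_j,c_{j-1}]$ strictly monotonically onto $[-1,1]$.

\begin{definition}
For $t\in[0,1]$ and $j\in[k]$, let $w_j(t)$ be the solution of $T_k(w)=1-2t$ in
$[c_j,c_{j-1}]$, and put
\[
\lambda_j(t)=\frac{1-w_j(t)}{D}.
\]
Let $\rho_t$ be the $D\times D$ diagonal matrix that lists
$\lambda_1(t),\dots,\lambda_k(t)$, each $m$ times.
\end{definition}

For $0<t<1$ the $w_j(t)$ lie in the interiors of their intervals. They are
therefore distinct, and
\[
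T_k(w)-1+2t=2^{k-1}\prod_{j=1}^k\bigl(w-w_j(t)\bigr).
\]
By continuity this also holds for $t=0$ and $t=1$. The coefficient of $w^{k-1}$
gives $\sum_jw_j(t)=0$, so $\Tr\rho_t=1$. Since
$0\le\lambda_1(t)\le\dots\le\lambda_k(t)$, the matrix $\rho_t$ is a state.
Substituting $w=1+Dz$ and using $T_k(1)=1$, we obtain
\begin{equation}\label{eq:path}
Q_t(z):=\prod_{j=1}^k\bigl(z+\lambda_j(t)\bigr)=Q_0(z)+\kappa t
\qquad\text{and}\qquad
\prod_{j=1}^k\lambda_j(t)=\kappa t,
\qquad\text{where }\kappa=\frac{4}{(2D)^k}.
\end{equation}
The hard pair is $\rho_0,\rho_1$. Writing $\sigma_t$ for the state obtained when
$m=1$, we have $\rho_t=\sigma_t\otimes I_m/m$.

\begin{example}
For $k=2$, the spectra of $\sigma_0$ and $\sigma_1$ are $(0,1)$ and
$(\frac12,\frac12)$. For $k=3$ they are $(0,\frac12,\frac12)$ and
$(\frac16,\frac16,\frac23)$. These give the first two pairs tested
in~\cite{PTTW25}.
\end{example}

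\subsection{Proofs of main results}

All of our lower bounds come from the following estimate, proved in
Section~\ref{sec:indist}.

\begin{theorem}\label{thm:indist}
Every invariant $n$-copy test on $\C^D$ satisfies
\[
|f(\rho_1)-f(\rho_0)|\le 3D\left(\frac{2n}{D^2}\right)^{k/2}.
\]
\end{theorem}

If any $n$-copy test distinguishes $\rho_1$ from $\rho_0$ up to rotation, then by
Fact~\ref{fact:twirl} the right-hand side is at least $1/3$. This forces
\begin{equation}\label{eq:copies}
n\ \ge\ \frac{D^2}{2}\,(9D)^{-2/k}\ \ge\ \frac{D^{2-2/k}}{18}.
\end{equation}
It remains to see that each of the three tasks yields such a test. The next three
propositions are proved in Sections~\ref{sec:spectral}, \ref{sec:entropy},
and~\ref{sec:rank}.

\begin{proposition}\label{prop:spec}
$\dsort(\spec(\rho_0),\spec(\rho_1))=1/k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Take $m=\lfloor d/k\rfloor$, so that $d/2\le D\le d$, and regard $\C^D$ as a
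subspace of $\C^d$. This appends zeros to both spectra and does not change their
distance. Since $2\eps<1/k$, no vector is within $\eps$ of both. Run the
estimator and accept if its output is within $\eps$ of $\spec(\rho_1)$. This test
distinguishes $\rho_1$ from $\rho_0$ up to rotation, so \eqref{eq:copies} gives
$n\ge d^{2-2/k}/72$.
\end{proof}

\begin{proposition}\label{prop:entropy}
The gap $\delta_k:=S(\rho_1)-S(\rho_0)$ is positive and depends only on $k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Take $\eps_k=\delta_k/3$ and repeat the previous proof, accepting if the estimate
is within $\eps_k$ of $S(\rho_1)$.
\end{proof}

\begin{proposition}\label{prop:rank}
The rank of $\rho_0$ is at most $(k-1)m$. If $r\le D\le d$, then $\rho_1$ is at
trace distance at least $(1-c_1)(D-r)/D$ from every state on $\C^d$ of rank at
most $r$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
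Choose $k\ge2$ with $2/k\le\gamma$ and $\beta\le1-1/k$. Put
$r=\lfloor\beta d\rfloor$ and $m=\lfloor r/(k-1)\rfloor$. Then $D=km\le d$, and
$\rho_0$ has rank at most $r$. Also $r<(k-1)(m+1)$, so $D-r>m-k\ge m/2$ once $d$
is large. Thus $\rho_1$ is at distance at least $\eps:=(1-c_1)/(2k)$ from every
state of rank at most $r$. A rank tester therefore distinguishes the two states
up to rotation. Since $D\ge r=\Omega(d)$, the bound follows
from~\eqref{eq:copies}.
\end{proof}

\section{Statistical Indistinguishability}\label{sec:indist}

Fix an invariant $n$-copy test $M$, and let $F$ be as in
Fact~\ref{fact:charpoly}. By~\eqref{eq:path},
\[
g(t):=f(\rho_t)=F\bigl((Q_0+\kappa t)^m\bigr)
\]
is a polynomial in $t$. We bound its derivative at a fixed $t\in(0,1)$. Write
$\rho$, $Q$, and $\lambda_j$ for $\rho_t$, $Q_t$, and $\lambda_j(t)$; all the
$\lambda_j$ are positive. Split $[D]$ into blocks $B_1,\dots,B_k$ of size $m$, so
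that $\rho|i\rangle=\lambda_j|i\rangle$ for $i\in B_j$.

\begin{definition}
A \emph{transversal cycle} is a directed cycle on $k$ elements of $[D]$, one from
each block, visited in any order. We identify it with its set $C$ of $k$ arcs.
The number of transversal cycles is
\[
N=(k-1)!\,m^k .
\]
For an arc $a=(i,i')$, let $E_a=|i\rangle\langle i'|$. For an injection
$\varphi:C\to[n]$, let $A_{C,\varphi}$ be the $n$-fold tensor product that has
$E_a$ in position $\varphi(a)$ for each $a\in C$, and $\rho$ in all other
positions. Put $A_C=\sum_\varphi A_{C,\varphi}$.
\end{definition}

The first lemma says that every cycle computes $g'(t)$. The second bounds the sum
over all $N$ cycles by a quantity that grows only like $\sqrt N$.

\begin{lemma}\label{lem:cycle}
For every transversal cycle $C$, we have $g'(t)=(-1)^{k-1}m\kappa\Tr(MA_C)$.
\end{lemma}

\begin{lemma}\label{lem:orth}
The sum $A=\sum_CA_C$ over all transversal cycles satisfies
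$\|A\|_1\le\sqrt{Nn^k/(\kappa t)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:indist}]
Average Lemma~\ref{lem:cycle} over $C$. Since $0\preceq M\preceq I$,
Lemma~\ref{lem:orth} gives
\[
|g'(t)|=\frac{m\kappa}{N}\,|\Tr(MA)|\le\frac{m\kappa}{N}\,\|A\|_1
\le m\sqrt{\frac{\kappa n^k}{Nt}} .
\]
Now $\int_0^1t^{-1/2}\,dt=2$, and $k!\ge(k/e)^k$ gives $N\ge(D/e)^k/k$. Recalling
that $\kappa=4/(2D)^k$ and $m=D/k$, we conclude that
\[
|g(1)-g(0)|\le2m\sqrt{\frac{\kappa n^k}{N}}
\le\frac{4D}{\sqrt k}\left(\frac{en}{2D^2}\right)^{k/2}
\le3D\left(\frac{2n}{D^2}\right)^{k/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:cycle} and~\ref{lem:orth}}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Define the one-variable polynomial $h(y)=F(Q^m+yQ^{m-1})$. Since
$\frac{d}{dt}Q_t^m=m\kappa\,Q_t^{m-1}$, the chain rule gives
\begin{equation}\label{eq:chain}
g'(t)=m\kappa\,h'(0).
\end{equation}

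Next take a variable $s_a$ for each arc $a\in C$, and let
$X=\rho+\sum_{a\in C}s_aE_a$. Only two permutations contribute to $\det(zI+X)$,
namely the identity and the cycle $C$. The identity contributes $Q^m$. The cycle
has sign $(-1)^{k-1}$ and fixes $m-1$ indices in each block, so it contributes
$(-1)^{k-1}\bigl(\prod_as_a\bigr)Q^{m-1}$. By Fact~\ref{fact:charpoly},
\[
\Tr(MX^{\otimes n})=F(\chi_X)=h\Bigl((-1)^{k-1}\prod_{a\in C}s_a\Bigr).
\]
The coefficient of the monomial $\prod_as_a$ in $X^{\otimes n}$ is $A_C$.
Comparing the coefficients of this monomial on the two sides gives
$\Tr(MA_C)=(-1)^{k-1}h'(0)$. Together with~\eqref{eq:chain}, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Suppose that $\langle u|A_{C,\varphi}|v\rangle\ne0$ for strings $u,v\in[D]^n$.
Since $\rho$ is diagonal and each $E_a$ is off-diagonal, $u$ and $v$ differ
exactly at the positions $p=\varphi(a)$ for $a\in C$, and there $(u_p,v_p)=a$. So
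$(u,v)$ determines both $C$ and $\varphi$. In other words, the matrices
$A_{C,\varphi}$ have pairwise disjoint sets of nonzero entries.

Let $R=\rho^{\otimes n}$. As $R$ is diagonal, the matrices
$R^{-1/2}A_{C,\varphi}$ also have disjoint sets of nonzero entries, so their
squared Frobenius norms add. Each of them is a tensor product of $n-k$ factors
$\rho^{1/2}$, of squared norm $1$, and $k$ factors
$\rho^{-1/2}|i\rangle\langle i'|$, of squared norm $1/\lambda_j$ when $i\in B_j$.
Exactly one arc of $C$ starts in each block, so by~\eqref{eq:path},
\[
\|R^{-1/2}A_{C,\varphi}\|_2^2=\frac1{\lambda_1\cdots\lambda_k}=\frac1{\kappa t}.
\]
There are at most $Nn^k$ pairs $(C,\varphi)$, and $\|R^{1/2}\|_2=1$. By
Cauchy--Schwarz,
\[
\|A\|_1\le\|R^{1/2}\|_2\,\|R^{-1/2}A\|_2\le\sqrt{\frac{Nn^k}{\kappa t}}.\qedhere
\]
\end{proof}

\section{Spectral Separation}\label{sec:spectral}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
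The eigenvalues $\lambda_j(t)$ are in sorted order for each $t$, and $w_j(0)$ and
$w_j(1)$ are the two endpoints of $[c_j,c_{j-1}]$. So the distance is
\[
\frac m2\sum_{j=1}^k|\lambda_j(1)-\lambda_j(0)|
=\frac1{2k}\sum_{j=1}^k(c_{j-1}-c_j)=\frac{c_0-c_k}{2k}=\frac1k.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:spec}.

\section{Entropy Separation}\label{sec:entropy}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Since $S(\rho_t)=S(\sigma_t)+\ln m$, the gap does not depend on $m$, and we may
take $m=1$. Let $\eta(x)=x\ln x$, with $\eta(0)=0$, and consider the continuous
function
\[
G(z)=\sum_{j=1}^k\Bigl(\eta\bigl(z+\lambda_j(1)\bigr)
-\eta\bigl(z+\lambda_j(0)\bigr)\Bigr),\qquad z\ge0.
\]
For $z>0$, equation~\eqref{eq:path} gives $G'(z)=\ln\bigl(Q_1(z)/Q_0(z)\bigr)>0$.
As $z\to\infty$ we have $\eta(z+\lambda)=\eta(z)+\lambda\eta'(z)+O(1/z)$. Both
spectra sum to $1$, so $G(z)\to0$. Thus $G$ increases strictly to $0$, and
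$\delta_k=-G(0)>0$.
\end{proof}

\section{Rank Separation}\label{sec:rank}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We have $w_1(0)=1$ and $w_1(1)=c_1$. So $\rho_0$ has $m$ zero eigenvalues, while
every eigenvalue of $\rho_1$ on $\C^D$ is at least $(1-c_1)/D$. Let $\tau$ be a
state on $\C^d$ of rank at most $r$, and let $\Pi$ project onto
$\C^D\cap\ker\tau$. This subspace has dimension at least $D-r$, and therefore
\[
\tfrac12\|\rho_1-\tau\|_1\ge\Tr\bigl(\Pi(\rho_1-\tau)\bigr)=\Tr(\Pi\rho_1)
\ge\frac{(1-c_1)(D-r)}{D}.\qedhere
\]
\end{proof}

\section{Amplifying the Separation}\label{sec:amplify}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Fix $k\ge2$ with $2/k\le\gamma$, and let $L$ be a positive integer, independent
of $d$, to be chosen below. For large $d$ put $m=\lfloor d/k^L\rfloor$ and
\[
\omega_i=\sigma_1^{\otimes i}\otimes\sigma_0^{\otimes(L-i)}\otimes I_m/m,
\qquad 0\le i\le L.
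\]
These states have dimension at most $d$. After reordering tensor factors,
$\omega_{i-1}$ and $\omega_i$ become $\tau\otimes\rho_0$ and $\tau\otimes\rho_1$
for a common state $\tau$. If $f$ comes from an invariant $n$-copy test, then so
does $X\mapsto f(\tau\otimes X)$: attach $\tau$ to each copy and run the original
test. Applying Theorem~\ref{thm:indist} $L$ times gives
\[
|f(\omega_L)-f(\omega_0)|\le3LD\,(2n/D^2)^{k/2}.
\]
Since $D=km=\Omega(d)$, Fact~\ref{fact:twirl} shows that distinguishing
$\omega_L$ from $\omega_0$ up to rotation takes $\Omega(d^{2-2/k})$ copies.

It remains to choose $L$ so that the two states are separated by more than twice
the allowed error. Their entropies differ by $L\delta_k$, which can be made as
large as we like. Their spectra are at the same sorted distance as those of
$\sigma_0^{\otimes L}$ and $\sigma_1^{\otimes L}$, and we claim that this
distance tends to $1$ as $L\to\infty$.

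Put $H=S(\sigma_0)+\delta_k/3$. Apply the weak law of large numbers to the
logarithm of an eigenvalue drawn with probability equal to its value. It shows
that $\sigma_0^{\otimes L}$ has mass $1-o(1)$ on eigenvalues that are at least
$e^{-LH}$, of which there are at most $e^{LH}$. It also shows that
$\sigma_1^{\otimes L}$ has mass $1-o(1)$ on eigenvalues that are at most
$e^{-L(H+\delta_k/3)}$. Hence the largest $\lfloor e^{LH}\rfloor$ eigenvalues sum
to $1-o(1)$ for the first state, and to at most $o(1)+e^{-L\delta_k/3}$ for the
second. This proves the claim, so the distance exceeds $2\eps$ for some constant
$L$.
\end{proof}

\end{document}
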